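# Differentially Private ROC Curves with Several Instances per Party

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated protocols usually derive a private ROC curve from the distribution functions of the two classes. For scores on a grid of $N$ points, this route needs $\Omega(\log N)$ parties under pure differential privacy. We ask what changes when every party holds $m$ instances instead of one.

We show that the dependence on the grid becomes the $m$ times iterated logarithm. For fixed $m$ and fixed area error below $2^{-m}$, $(\log^{(m)}N)^{\Theta(1)}$ parties are necessary and sufficient. The upper bound is a locally private two-round protocol which makes no assumption on the score distribution. The lower bound holds for any constant number of rounds of noisy secure aggregation in which each party takes part once. Unlimited rounds can gain at most one further logarithm. For every continuous summary of the curve, we identify the accuracy at which the cost jumps from a constant to this iterated logarithm.

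## 1 Introduction

A classifier must often be validated on data held by many parties who do not want to disclose it. The standard tool is secure aggregation with differentially private noise, and one of the most useful outputs is the ROC curve.

Barczewski, Mawass and Ramon [3] obtain this curve by publishing a private empirical cumulative distribution function (ECDF) for each class. Their noise is polylogarithmic in the number $N$ of possible scores. They work with one instance per party and note that their results extend to several. We ask whether a few extra instances per party change the dependence on $N$.

For the ECDFs, the logarithmic cost remains. An accurate ECDF identifies each of the $N$ point masses, so the usual packing argument shows that $\epsilon$-differential privacy requires $\ln(2N/3)/\epsilon$ parties, however many instances they hold. A ROC curve, however, does not say where its thresholds lie. We show that parties with several instances can agree on useful thresholds without ever revealing them. Two instances per party bring the cost down to a power of $\log\log N$, three to a power of $\log\log\log N$, and so on. Each of these levels is optimal.

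Earlier distribution-free guarantees for aggregation protocols, for the curve [3] or the area under it [4,7,10], are polylogarithmic in $N$. Xu and Cormode [18] bound the area error under a Lipschitz condition on the score distribution. The lower bounds of [10] concern one round and one instance per party. The benefit of several instances has been studied for problems such as mean and distribution estimation [1,15]. Closest in spirit are Feldman and Ghazi [9], who construct for each $m$ an algebraic learning problem that is exponentially easier with $m+1$ instances than with $m$. Here, one standard statistical task shows such a gap at every step.

Two of our tools have well-known ancestors. Recursion on common prefixes comes from private threshold learning with a trusted curator [5,14], where the lower bounds are of Ramsey type [2]. Our hard instances adapt the random sequences with indistinguishable subsets of Jakobsen [11], see also [12].

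We make the following contributions:

- We give a locally private two-round protocol which needs $O((\log^{(m)}N)^4)$ parties at any fixed accuracy.
- We prove that $r$ rounds of noisy aggregation need $\Omega((\log^{(m)}N)^{1/(2r+4)})$ parties, for any message length and noise distribution.
- We prove that unlimited adaptive Laplace queries, even to the same parties, need $\Omega(\log^{(m+1)}N)$ parties.
- We derive a dichotomy for all continuous summaries of the ROC curve.

Section 2 fixes the model. Section 3 states the bounds and explains the ideas, and Section 4 gives the protocol. Section 5 applies the bounds, and Section 6 lists what remains open. The proofs are in Appendix A.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and TV for total variation distance. The function $\log^{(k)}$ is the $k$-fold iterate of $x\mapsto\max(1,\log_2x)$.

An instance is a pair $(x,c)\in\mathcal X=\{0,\dots,N-1\}\times\{0,1\}$ of a score and a label, where $N\ge2$. A *population* is a distribution $P$ on $\mathcal X$. It is *$\kappa$-balanced* if both class probabilities $\pi_0,\pi_1$ are at least $\kappa$. There are $n$ parties with independent data $D_i\sim P^m$. Some sampling assumption is needed, since $m$ copies of one instance are worth no more than one.

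**Definition 1 (differential privacy).** A randomized map $\mathcal A$ on $\mathcal X^m$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for all $D,D'$ and all events $S$. If $\delta=0$ it is $\epsilon$-DP.

Thus all instances of a party are protected together.

**Definition 2 (aggregation protocol).** In each round, the server uses its coins and the earlier outputs to choose:

- a cohort of parties who have not yet taken part;
- a randomized map $\Phi_i:\mathcal X^m\to\mathbb R^q$ for each member, with $q$ arbitrary;
- the distribution of an independent noise vector $Z$.

The output of the round is $Z+\sum_i\Phi_i(D_i)$, where the maps use independent coins. The protocol is $(\epsilon,\delta)$-DP if every map $D\mapsto\Phi_i(D)+Z$ is. It is *local* if this holds with $Z=0$.

Parties may write into separate coordinates, so this model contains sequentially interactive local privacy.

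**Definition 3 (ROC curve).** A *curve* is a continuous, coordinatewise non-decreasing path from $(0,0)$ to $(1,1)$. For a threshold $t$, let
$$A_t^-=\big(\Pr[x<t\mid c]\big)_{c=0,1},\qquad A_t^+=\big(\Pr[x\le t\mid c]\big)_{c=0,1}.$$
The curve $\mathrm{ROC}(P)$ is the union of the segments $[A_t^-,A_t^+]$. As in [3], the distance $d(\Gamma,\Gamma')$ is the area of the symmetric difference of the regions under the two curves.

We parametrize a curve as $(\Gamma_0(\tau),\Gamma_1(\tau))$ with $\Gamma_0(\tau)+\Gamma_1(\tau)=2\tau$ and $0\le\tau\le1$. Then $\Gamma_0$ and $\Gamma_1$ are 2-Lipschitz distribution functions.

**Definition 4 (profile).** Draw $m$ independent fair labels. Give each label $c$ an independent position with distribution function $\Gamma_c$, and sort by position. The *$m$-profile* of $\Gamma$ is the law of the resulting word in $\{0,1\}^m$.

Up to the class proportions, the profile describes what a party sees when it ranks its own instances.

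## 3 Method

### 3.1 Shared thresholds

A dyadic interval of height $h\ge0$ is a set $\{j2^h,\dots,(j+1)2^h-1\}$. Let $I_h(y)$ be the one containing $y$, and let $\ell(x,y)$ be the least $h$ with $x\in I_h(y)$. We compress a tuple of scores into one small number by
$$\Delta_1(x)=x,\qquad \Delta_{k+1}(x_1,\dots,x_k,y)=\Delta_k\big(\ell(x_1,y),\dots,\ell(x_k,y)\big).$$
Let $N_0=N$ and $N_{k+1}=\lceil\log_2N_k\rceil+1$. By induction, $\Delta_m<N_{m-1}$ and $N_k\le8\log^{(k)}N$.

A second recursion expands a set $J$ of small numbers into a list of thresholds. Put $\mathcal L_0(J)=J$. The list $\mathcal L_k(J;x_1,\dots,x_{k-1},y)$ consists of $y$ and both endpoints of $I_{h-1}(y)$, for every $h\ge1$ in
$$\mathcal L_{k-1}\big(J;\ell(x_1,y),\dots,\ell(x_{k-1},y)\big).$$
It has fewer than $2^k(|J|+1)$ elements.

We take $J$ to be a set of quantiles of $\Delta_m$, which is cheap to learn. The key fact (Lemma 1) is that every score interval of noticeable mass then contains one particular threshold which appears in the lists $\mathcal L_{m-1}$ of a constant fraction of the parties. These parties compare their remaining instance with that threshold. A short hash lets the server group their answers without learning the threshold.

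**Theorem 1.** *Let $m\ge1$, $0<\alpha,\epsilon\le1$ and $0<\kappa\le1/2$. There is a local two-round $\epsilon$-DP protocol with*
$$n=\Big(\frac{2^m}{\kappa\alpha}\Big)^{O(m)}\frac{(\log^{(m)}N)^4}{\epsilon^2}$$
*parties which, for every $\kappa$-balanced $P$, outputs with probability at least $2/3$ a curve within distance $\alpha$ of $\mathrm{ROC}(P)$.*

The proof is in Appendix A.1.

### 3.2 Lower bounds

A protocol *separates $\Gamma$ from $\Gamma'$ at precision $\xi$* if, with probability at least $2/3$, it outputs 0 on every $1/2$-balanced population whose ROC curve is within $\xi$ of $\Gamma$, and 1 on every such population whose curve is within $\xi$ of $\Gamma'$.

**Theorem 2.** *Let $\Gamma,\Gamma'$ have the same $m$-profile and let $0<\xi\le1$. If an $r$-round $(1,\frac1{50n})$-DP aggregation protocol with $n$ parties separates them at precision $\xi$, then*
$$\log^{(m)}N\le(Cn)^{2r+4},$$
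*where $C$ depends only on $m$ and $\xi$.*

The proof, in Appendix A.2, places the population on a random increasing sequence whose subsequences of length $m+1$ all look alike. A party's message then reveals little beyond its label word. To handle interaction, we make this property survive conditioning on the parts of the sequence needed to simulate earlier rounds.

Rounds with an empty cohort can be dropped, so we may assume $r\le n$. Theorem 2 therefore gives $n=\Omega(\log^{(m+1)}N/\log^{(m+2)}N)$ with no limit on the rounds.

The generic strategy of [3] may query the same parties repeatedly. To cover this, define a *Laplace protocol with budget $\epsilon$* as any finite sequence of adaptive calls. Call $j$ returns $\eta_j+\sum_{i=1}^n\phi_{j,i}(D_i)$ with independent $\eta_j\sim\mathrm{Lap}(1)$. We require
$$\sum_j|\phi_{j,i}(D)-\phi_{j,i}(D')|\le\epsilon$$
for all $i,D,D'$ and every sequence of answers. Other noise scales are obtained by rescaling. The private ECDFs of [3] are a post-processing of such calls.

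**Theorem 3.** *Let $\Gamma,\Gamma',\xi$ be as in Theorem 2. If a Laplace protocol with budget $\epsilon$ separates the curves at precision $\xi$, then $\log^{(m)}N\le(Cne^{2\epsilon n})^6$ with $C=C(m,\xi)$. In particular, $n=\Omega(\log^{(m+1)}N)$ for $\epsilon\le1$.*

The proof is in Appendix A.3.

## 4 Algorithms

The protocol of Theorem 1 uses the following parameters, none of which depends on $N$:
$$\beta=\frac{\kappa\alpha}4,\quad\gamma=\beta^m9^{-m^2},\quad B=\Big\lceil\frac{2^{m+1}}\gamma\Big\rceil,\quad\theta=\frac\gamma B,\quad H=\Big\lceil\frac{320}{\beta\theta^2}\Big\rceil .$$

### 4.1 An ECDF on a small domain

The first round applies tree noise [6,8], in the form used in [3], to $\Delta_m$.

1. Each of $n_1$ parties computes $z=\Delta_m(x_1,\dots,x_m)$. It draws $\eta_I\sim\mathrm{Lap}(2N_m/\epsilon)$ for every dyadic $I\subseteq\{0,\dots,2^{N_m-1}-1\}$. For $0\le j<N_{m-1}$ it sends $\mathbb I[z\le j]+\sum_{I\ni j}\eta_I$.
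2. The server averages the messages into a function $\hat G$. For each integer $1\le i\le2/\gamma$, it puts into $J$ the first $j$ with $\hat G(j)\ge i\gamma/2$, if there is one.

### 4.2 Evaluation at hidden thresholds

3. The server publishes $J$ and a pairwise independent uniform hash function from the scores to $[H]$.
4. Each of $n_2$ new parties lists the scores in $\mathcal L_{m-1}(J;x_1,\dots,x_{m-1})$. There are at most $B$. It selects each with probability $1/B$, and nothing with the remaining probability.
5. If it selected $t$, the party forms the one-hot vector of
$$\big(\mathrm{hash}(t),\ \mathrm{sign}(x_m-t),\ c_m\big)\in[H]\times\{-,0,+\}\times\{0,1\}.$$
Otherwise it forms the zero vector. It adds $\mathrm{Lap}(2/\epsilon)$ noise to every coordinate and sends the result.
6. The server averages the messages into $\hat Q(b,\sigma,c)$. Writing a dot for a summed index, it keeps the buckets $b$ with $\hat Q(b,\cdot,\cdot)\ge\theta/2$. For each of them it draws the segment from
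$$\Big(\frac{\hat Q(b,-,c)}{\hat Q(b,\cdot,c)}\Big)_{c=0,1}\quad\text{to}\quad\Big(\frac{\hat Q(b,-,c)+\hat Q(b,0,c)}{\hat Q(b,\cdot,c)}\Big)_{c=0,1}.$$
7. The server takes all points of the unit square which lie weakly to the right of and below some point of these segments. It outputs the curve bounding this region.

A party sends $N_{m-1}$ numbers in the first round or $6H$ numbers in the second. The server needs only their sums.

## 5 Applications

In this section $m\ge1$, $r\ge2$, $\kappa\le1/2$, $\epsilon\le1$ and $\alpha>0$ are fixed, and $N$ grows. The *cost* of a task is the least number of parties with which an $r$-round $\epsilon$-DP aggregation protocol solves it, with probability at least $2/3$, on every $\kappa$-balanced population.

### 5.1 The complete ROC curve

**Theorem 4.** *If $\alpha<2^{-m}$, estimating the ROC curve within distance $\alpha$ has cost $(\log^{(m)}N)^{\Theta(1)}$.*

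The proof, in Appendix A.4, applies Theorem 2 to two Thue–Morse staircases.

### 5.2 Summaries of the curve

For a continuous real function $\psi$ on curves, let
$$\alpha_m(\psi)=\tfrac12\max\big\{|\psi(\Gamma)-\psi(\Gamma')| : \Gamma,\Gamma'\text{ have the same $m$-profile}\big\}.$$

**Theorem 5.** *Estimating $\psi(\mathrm{ROC}(P))$ within $\alpha$ has cost $O(1)$ if $\alpha>\alpha_m(\psi)$, and cost $(\log^{(m)}N)^{\Theta(1)}$ if $\alpha<\alpha_m(\psi)$.*

The proof is in Appendix A.5. Both cases occur for common summaries.

The area under the curve is the probability that a positive instance precedes a negative one. Hence $\alpha_1=1/2$ and $\alpha_m=0$ for $m\ge2$, so a second instance removes all dependence on the grid.

The Youden index $\max_\tau(\Gamma_1(\tau)-\Gamma_0(\tau))$ is the one-sided Kolmogorov–Smirnov distance between the classes. It has $\alpha_m\ge2^{-m-1}$ for every $m$ (Lemma 5). It therefore passes through every level of the hierarchy.

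## 6 Discussion

In a constant number $r\ge2$ of rounds, the number of instances per party equals the number of logarithms applied to the grid size. This concerns aggregation of messages which the parties compute separately. The lower bounds do not apply to protocols which securely compare instances of different parties, such as [17] and the two-party protocol of [4].

Several questions remain open. We have not matched the exponent of $\log^{(m)}N$. With unlimited rounds or repeated participation, our bounds leave a gap of one logarithm, and for repeated participation we treat only Laplace noise. We have no matching one-round upper bound, and we do not claim that $2^{-m}$ in Theorem 4 is the best threshold. Finally, the constants in Theorem 1 are large, so the protocol settles an asymptotic question and would need further work to be practical.

## A Proofs

### A.1 Proof of Theorem 1

Call $J$ a *$\gamma$-net* for an integer random variable if it meets every interval of probability at least $\gamma$.

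**Lemma 1.** *Let $k\ge0$, and let $x_1,x_2,\dots$ be independent with a finitely supported law $\mu$ on the non-negative integers. Suppose $J$ is a $9^{-k^2}$-net for $\Delta_{k+1}(x_1,\dots,x_{k+1})$. Then some integer $t$ with $\min\operatorname{supp}\mu\le t\le\max\operatorname{supp}\mu$ satisfies*
$$\Pr[t\in\mathcal L_k(J;x_1,\dots,x_k)]\ge9^{-k^2}.$$

*Proof.* We use induction on $k$. For $k=0$, the interval spanned by the support has probability 1, so it meets $J=\mathcal L_0(J)$.

Let $k\ge1$. If $\mu$ has an atom $t$ of mass at least $1/3$, we are done, because the list contains $x_k$. Otherwise, start from a dyadic interval containing the support, and pass to its heavier half as long as the mass exceeds $2/3$. This ends at a dyadic interval $W$ with $1/3<\mu(W)\le2/3$.

For $x\notin W$, the value $\rho(x)=\ell(x,y)$ is the same for all $y\in W$ and exceeds the height of $W$. Let $\mu'$ be the law of $\rho(x)$ given $x\notin W$.

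With probability at least $3^{-(k+1)}$, we have $x_{k+1}\in W$ and $x_1,\dots,x_k\notin W$. Given this event, $\Delta_{k+1}$ is distributed as $\Delta_k$ on independent samples from $\mu'$. Since
$$3^{-(k+1)}9^{-(k-1)^2}\ge9^{-k^2},$$
the set $J$ is a $9^{-(k-1)^2}$-net for the latter variable. By induction, some $h$ belongs to the list of $k-1$ samples from $\mu'$ with probability at least $9^{-(k-1)^2}$. Moreover, $\rho(x)\le h\le\rho(x')$ for some $x,x'\in\operatorname{supp}\mu\setminus W$.

As $h\ge\rho(x)$, there is a dyadic interval $V\supseteq W$ of height $h-1$. As $h\le\rho(x')$, it does not contain $x'$. Let $t$ be the endpoint of $V$ on the side of $x'$. It lies between $x'$ and the support points in $W$.

The list $\mathcal L_k$ contains $t$ whenever $x_k\in W$, the other samples lie outside $W$, and their $\rho$-values produce $h$. This has probability at least $3^{-k}9^{-(k-1)^2}\ge9^{-k^2}$. ∎

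*Proof of Theorem 1.*

*Privacy.* In round one, changing $z$ adds or subtracts the indicator of an interval. This interval is a disjoint union of at most $2N_m$ dyadic intervals. Shifting their noise variables by one compensates for the change and alters the density by a factor of at most $e^\epsilon$. Round two is the Laplace mechanism with sensitivity 2. Each party sends one message.

*The set $J$.* A sum of $k$ independent $\mathrm{Lap}(b)$ variables exceeds $u\le kb$ in absolute value with probability at most $2e^{-u^2/(8kb^2)}$ [6]. Apply this with $k=n_1N_m$, $b=2N_m/\epsilon$ and $u=n_1\gamma/8$. Bound the sampling error by Hoeffding's inequality, and take a union bound over the at most $2^{N_m}$ coordinates. For a suitable $n_1=O(N_m^4/(\epsilon\gamma)^2)$, with probability at least $0.95$,
$$|\hat G(j)-\Pr[z\le j]|\le\gamma/4\quad\text{for all }j.$$

Assume this event. Let $\{j_1,\dots,j_2\}$ have probability at least $\gamma$, and put $g=\Pr[z<j_1]$. Then $\hat G(j)\le g+\gamma/4$ for $j<j_1$, while $\hat G(j_2)\ge g+3\gamma/4$. Some multiple of $\gamma/2$ lies in $(g+\gamma/4,\,g+3\gamma/4]\subseteq(0,1]$, and $\hat G$ first reaches it inside the interval. So $J$ is a $\gamma$-net for $z$.

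*Popular thresholds.* Let $q_t$ be the probability that a party selects $t$, so that $\sum_tq_t\le1$. Call $t$ *popular* if $q_t\ge\theta$.

Let $I$ be a score interval of mass at least $\beta$, and let $\mu$ be the law of a score given that it lies in $I$. All $m$ scores of a party lie in $I$ with probability at least $\beta^m$. Hence $J$ is a $9^{-m^2}$-net for $\Delta_m$ under $\mu$. Lemma 1 with $k=m-1$ gives a $t\in I$ which is listed under $P$ with probability at least $\beta^{m-1}9^{-(m-1)^2}\ge\gamma$. This $t$ is popular.

Thus every run of unpopular scores has mass below $\beta$. Every point of $\mathrm{ROC}(P)$ is therefore within $\beta/\kappa$, in the maximum norm, of the segment of a popular threshold.

*Hashing.* Let $Y$ be the sum of $q_tq_{t'}$ over ordered pairs $t\ne t'$ with equal hashes. Since $\mathbb EY\le1/H$, with probability at least $0.95$ we have $Y\le20/H\le\beta\theta^2/16$. Assume this too.

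A popular threshold is then the unique heaviest one in its bucket, since otherwise $Y\ge\theta^2$. If a bucket has total weight $Q_b\ge\theta/4$ and largest weight $q^*$, then $Q_b(Q_b-q^*)\le Y$. Hence $q^*\ge(1-\beta)Q_b$.

*Estimation.* The last instance of a party is independent of its selected threshold. So $\hat Q$ has mean
$$Q(b,\sigma,c)=\sum_{t:\ \mathrm{hash}(t)=b}q_t\,\pi_c\Pr[\mathrm{sign}(x-t)=\sigma\mid c].$$
With $Q$ in place of $\hat Q$, the endpoints in step 6 are the averages of $A_t^-$ and $A_t^+$ with weights $q_t/Q_b$. If $Q_b\ge\theta/4$, they are within $\beta$ of the endpoints for the heaviest threshold.

Put $\zeta=\beta\kappa\theta/40$. Each coordinate of a message has variance at most $9/\epsilon^2$. By Chebyshev's inequality, a suitable $n_2=O(H/(\epsilon\zeta)^2)$ gives $|\hat Q-Q|\le\zeta$ in all coordinates with probability at least $0.95$.

Since $6\zeta\le\theta/4$, every bucket with a popular threshold is then kept, and every kept bucket has $Q_b\ge\theta/4$. The exact ratios in step 6 lie in $[0,1]$. Their numerators are estimated within $2\zeta$, and their denominators $\pi_cQ_b\ge\kappa\theta/4$ within $3\zeta\le\kappa\theta/8$. Each ratio thus has error at most $5\zeta/(\kappa\theta/8)=\beta$.

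*Area.* It follows that the union of the drawn segments has Hausdorff distance at most $2\beta+\beta/\kappa\le\alpha/2$ from $\mathrm{ROC}(P)$, in the maximum norm. For each of these two sets, consider the points $(u,v)$ of the plane lying to the right of and below one of its points. Each region contains the translate of the other by $(\alpha/2,-\alpha/2)$.

On every line $u+v=\text{const}$, the regions are therefore half-lines whose endpoints differ by at most $\alpha/2$ in $u$. Integrating over $0\le u+v\le2$ bounds the area error by $\alpha$.

The total failure probability is at most $0.15$. Substituting the parameters into $n_1+n_2$ gives the stated bound. ∎

### A.2 Proof of Theorem 2

We need three lemmas. Let $K$ be even and let $w\in\{0,1\}^K$ have $K/2$ ones. Its *staircase* $\Gamma^w$ moves $2/K$ to the right for each 0 and $2/K$ upward for each 1. The $m$-profile of $\Gamma^w$ is the law of the word read at $m$ uniform indices of $w$, drawn with replacement and sorted.

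**Lemma 2.** *The curves form a compact metric space on which the $m$-profile is continuous. For every curve $\Gamma$ and even $K$, some staircase $\Gamma^w$ with $w\in\{0,1\}^K$ satisfies $d(\Gamma,\Gamma^w)\le6/K$ and has an $m$-profile within $3m^2/K$ in TV of that of $\Gamma$.*

*Proof.* In the coordinates $(\tau,v)$, with $u=2\tau-v$, we get
$$d(\Gamma,\Gamma')=2\int_0^1|\Gamma_1-\Gamma_1'|\,d\tau.$$
The functions $\Gamma_1$ are exactly the non-decreasing 2-Lipschitz functions with $\Gamma_1(0)=0$ and $\Gamma_1(1)=1$. This set is compact in the uniform norm, so uniform and $L^1$ convergence agree on it.

In Definition 4, switch the positions from $\Gamma$ to $\Gamma'$ one at a time. Given the labels and the other positions, the word depends only on which of $m$ intervals contains the current position. The probability of each interval changes by at most $2\|\Gamma_1-\Gamma'_1\|_\infty$. So the profiles are within $m^2\|\Gamma_1-\Gamma_1'\|_\infty$ in TV.

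Finally, let the first $j$ letters of $w$ contain $\lfloor\frac K2\Gamma_1(j/K)\rfloor$ ones. These counts have increments 0 or 1 and end at $K/2$. The difference $\Gamma_1-\Gamma_1^w$ is 2-Lipschitz and has absolute value at most $2/K$ at the points $j/K$. Hence its absolute value is at most $3/K$ everywhere. ∎

Let $S=(r+1)M$, and split $[S]$ into $r+1$ consecutive *blocks* of length $M$. A random sequence $a_1<\dots<a_S$ of positive integers is *$(k,\eta)$-spread* if the following holds for each $b\in\{0,M,\dots,(r-1)M\}$. Conditionally on any value of $a_1,\dots,a_b$, the laws of any two $k$-term subsequences of $a_{b+1},\dots,a_S$ are within $\eta$ in TV.

The next lemma follows the recursion of [11], using decreasing gaps so that it survives this conditioning.

**Lemma 3.** *Let $\lambda\ge2$ be an integer, $T_1=2S\lambda^r$ and $T_{k+1}=2\lambda^{T_k}$. For every $k\ge1$ there is a $(k,2k(k+1)/\lambda)$-spread sequence with $a_S\le T_k$. Moreover,*
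$$\log^{(m)}T_{m+1}\le6S\lambda^r\log_2\lambda.$$

*Proof.* Adding an independent integer between 0 and $R$ to a uniform variable on $[W]$ changes its law by at most $R/W$ in TV. We use this in both parts of the induction.

*Base case.* For $t\in[r]$, take independent $U_t$ uniform on $[S\lambda^{r+1-t}]$, and put
$$a_i=i+\sum_{t\le\min(r,\lceil i/M\rceil)}U_t\le T_1 .$$
For $b=(t-1)M$, conditioning on $a_1,\dots,a_b$ means fixing $U_1,\dots,U_{t-1}$. Every later $a_i$ equals $U_1+\dots+U_t$ plus a term which is independent of $U_t$ and at most $2S\lambda^{r-t}$. All later terms are thus within $2/\lambda$ of one common law, and within $4/\lambda$ of each other.

*Induction step.* Let $y_1<\dots<y_S\le T_k$ be the sequence for $k$, and put $y_0=0$ and $W_i=\lambda^{T_k-y_i}$. Given $y$, take independent $G_i$ uniform on $[W_{i-1}]$, and set $a_i=G_1+\dots+G_i$. Since $W_{i+1}\le W_i/\lambda$, we have $a_S\le2W_0=T_{k+1}$.

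Condition on $y_1,\dots,y_b,G_1,\dots,G_b$. The law of $y$ is then its law given $y_1,\dots,y_b$ alone. Let $b=i_0<i_1<\dots<i_{k+1}$. Given $y$, the differences $a_{i_{j+1}}-a_{i_j}$ for $0\le j\le k$ are independent, where $a_0=0$. The $j$-th is a uniform variable on $[W_{i_j}]$ plus an independent term of at most $2W_{i_j}/\lambda$.

Dropping these extra terms changes the law of $(a_{i_1},\dots,a_{i_{k+1}})$ by at most $2(k+1)/\lambda$. What remains is a randomized function of $(y_{i_1},\dots,y_{i_k})$, and this function does not depend on the indices. Any two subsequences are therefore within
$$\frac{2k(k+1)}\lambda+\frac{4(k+1)}\lambda=\frac{2(k+1)(k+2)}\lambda .$$
By convexity of TV, the same holds when we condition only on $a_1,\dots,a_b$.

For the last claim, the numbers $V_k=3T_k\log_2\lambda$ satisfy $V_{k+1}=6\lambda^{T_k}\log_2\lambda\le\lambda^{3T_k}=2^{V_k}$. ∎

Now let $M=Ks$, and split each block into $K$ *cells* of $s$ consecutive indices. Suppose $a_S<N$. For a word $w$ as above, define the population $P_{t,w}$ by choosing a uniform index $i$ in block $t$ and returning $(a_i,w_j)$, where $j$ is the cell of $i$. It is $1/2$-balanced, and its ROC curve is $\Gamma^w$. Write $f(P)=\mathbb E_{D\sim P^m}f(D)$.

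The second moment argument below is a finite version of a standard one for spreadable sequences [13].

**Lemma 4.** *Let $a$ be $(m+1,1/s)$-spread, and let $\Gamma^w,\Gamma^{w'}$ have $m$-profiles within $6m^2/K$ in TV. Let $f$ be a fixed map from $\mathcal X^m$ to the unit ball of a real Hilbert space. For $t\in[r]$, conditionally on any value of the first $t-1$ blocks of $a$,*
$$\mathbb E\,\|f(P_{t,w})-f(P_{r+1,w'})\|\le\omega:=\frac{14m^2}K+m\sqrt{\frac{12}s}.$$

*Proof.* Sample $m$ cells with replacement from block $t$, and $m$ from block $r+1$. Couple the samples, independently of $a$, so that their sorted label words agree except with probability $6m^2/K$. A cell is repeated with probability at most $m^2/K$. These exceptions contribute at most $14m^2/K$ to the norm.

It remains to compare cells $E_1<\dots<E_m<E_1'<\dots<E_m'$, where both samples have the same label word. Let $g(x_1,\dots,x_m)$ be obtained by attaching these labels to the scores and averaging $f$ over all $m!$ orderings. The two conditional means are the averages of $g(a_{i_1},\dots,a_{i_m})$ over $E_1\times\dots\times E_m$ and over $E_1'\times\dots\times E_m'$.

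Replace $E_j$ by $E_j'$ for $j=m,m-1,\dots,1$. The cells stay in increasing order throughout. It suffices to bound the expected norm of each change by $\sqrt{12/s}$.

In one replacement, fix the indices in the other $m-1$ slots, as the triangle inequality allows. For $i\in E_j\cup E_j'$, let $v_i$ be the value of $g$ with $a_i$ in slot $j$. The change is $\sum_i\sigma_iv_i$, where $\sigma_i=1/s$ on $E_j$ and $\sigma_i=-1/s$ on $E_j'$.

For all $i<i'$, the product $\langle v_i,v_{i'}\rangle$ is one and the same $[-1,1]$-valued function of an $(m+1)$-term subsequence of $a$. Their expectations are therefore within $2/s$ of a common $\rho\in[-1,1]$. Since $\sum_i\sigma_i=0$ and $\sum_i|\sigma_i|=2$,
$$\mathbb E\Big\|\sum_i\sigma_iv_i\Big\|^2=\sum_{i,i'}\sigma_i\sigma_{i'}\big(\mathbb E\langle v_i,v_{i'}\rangle-\rho\big)\le4\cdot\frac2s+2s\cdot\frac2{s^2}=\frac{12}s .$$
Jensen's inequality finishes the proof. ∎

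*Proof of Theorem 2.* Let $\delta=1/(50n)$. Take $K$ to be the least even integer which is at least $700m^2n/\xi$, and put
$$s=12(50mn)^2,\qquad\lambda=2(m+1)(m+2)s .$$
Then $\omega\le1/(25n)$. Lemma 2 gives staircases $\Gamma^w,\Gamma^{w'}$ within $\xi$ of $\Gamma,\Gamma'$, with profiles within $6m^2/K$ of each other. Suppose $N>T_{m+1}$, and draw $a$ from Lemma 3 with $k=m+1$.

*One party.* Let $\nu_D$ be the law of $\Phi_i(D)+Z$, and let $\nu=\nu_{D_0}$ for a fixed $D_0$. Let $h_D$ be the density of the $\nu$-absolutely continuous part of $\nu_D$, truncated at $e$. By privacy, $\nu_D-h_D\nu$ is a non-negative measure of mass at most $\delta$. Also $\int h_D^2\,d\nu\le e$. So $f(D)=h_D/\sqrt e$ lies in the unit ball of $L^2(\nu)$. The laws of $\Phi_i(D)+Z$ under two populations $P,P'$ are then at TV distance at most
$$\frac{\sqrt e}2\|f(P)-f(P')\|_{L^1(\nu)}+\delta\le\|f(P)-f(P')\|_{L^2(\nu)}+\delta. \tag{1}$$

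*One round.* Switch the cohort from $P$ to $P'$ one party at a time. The other summands are independent of $\Phi_i(D_i)+Z$. So the two output laws differ by at most the sum of (1) over the cohort.

*All rounds.* In a *reference run*, the parties of round $t$ draw their data from $P_{t,w}$. In a *real run*, all parties draw from $P_{r+1,w^*}$, where $w^*$ is $w$ or $w'$. For fixed $a$, couple the two runs round by round. Their TV distance is at most the sum over $t$ of the expected distance between the outputs of round $t$ given the history. Here the history includes the server's coins and is drawn from the reference run.

The reference history before round $t$ depends on $a$ only through its first $t-1$ blocks. Given these blocks, conditioning on the history fixes the cohort and the maps $f$, and does not change the law of $a$. Lemma 4 therefore bounds the conditional expectation of each term (1) by $\omega+\delta$.

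There are at most $n$ such terms in total. Averaged over $a$, each real run is thus within $n(\omega+\delta)\le3/50$ of the reference run. The two real runs are within $6/50$ of each other, whereas separation requires a distance of at least $1/3$.

Hence $N\le T_{m+1}$. For fixed $m,\xi$ we have $K=O(n)$ and $s,\lambda=O(n^2)$, so Lemma 3 gives
$$\log^{(m)}N\le6(r+1)Ks\lambda^r\log_2\lambda\le(Cn)^{2r+4}.\qquad∎$$

### A.3 Proof of Theorem 3

Fix the server's coins and let there be $q$ calls. Subtracting known constants, assume $\phi_{j,i}(D_0)=0$ for a fixed $D_0$. An answer sequence $y\in\mathbb R^q$ determines all queries, and $\phi_i(D)=(\phi_{j,i}(D))_j$ has $\ell_1$ norm at most $\epsilon$. Given the data, the density of $y$ relative to $\mathrm{Lap}(1)^q$ is
$$\Lambda=\exp\Big(\|y\|_1-\Big\|y-\sum_i\phi_i(D_i)\Big\|_1\Big).$$

We use two classical embeddings into Hilbert space. Let $\chi(x)\in L^2(\mathbb R)^q$ have as its $j$-th component $\mathrm{sign}(x_j)$ times the indicator of the interval between 0 and $x_j$. Then $\|\chi(x)-\chi(x')\|^2=\|x-x'\|_1$. Also let
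$$\mathrm{Exp}(u)=\bigoplus_{k\ge0}\sqrt{2^k/k!}\;u^{\otimes k},$$
so that $\langle\mathrm{Exp}(u),\mathrm{Exp}(v)\rangle=e^{2\langle u,v\rangle}$ and $\|\mathrm{Exp}(u)\|=e^{\|u\|^2}$.

Single out party $i$, and put $x=\phi_i(D_i)$ and $z=y-\sum_{i'\ne i}\phi_{i'}(D_{i'})$. Expanding the squared norms gives
$$\Lambda=e^{\|y\|_1-\|y-x\|_1}\;e^{\|y\|_1-\|z\|_1}\;e^{2\langle\chi(x),\,\chi(z)-\chi(y)\rangle}=\langle f,g\rangle,$$
where
$$f=e^{\|y\|_1-\|y-x\|_1}\mathrm{Exp}(\chi(x)),\qquad g=e^{\|y\|_1-\|z\|_1}\mathrm{Exp}(\chi(z)-\chi(y)).$$
For fixed $y$, the vector $f$ depends only on $D_i$ and has norm at most $e^{2\epsilon}$. The vector $g$ depends only on the other parties' data and has norm at most $e^{2\epsilon(n-1)}$.

Use the construction of Appendix A.2 with $r=1$ and with $n'=\lceil ne^{2\epsilon n}\rceil$ in place of $n$. Suppose $N>T_{m+1}$. Switch the parties from $P_{1,w}$ to $P_{2,w'}$ one at a time. By Lemma 4, for every $y$, each switch changes the mean of $\Lambda$ by at most $e^{2\epsilon n}\omega$ in absolute value, on average over $a$.

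Integrating over $y$ and the coins, the two runs are within $ne^{2\epsilon n}\omega\le1/25$ in TV. This contradicts separation. Hence $N\le T_{m+1}$ and $\log^{(m)}N\le(Cn')^6$, which gives the claim after adjusting $C$. ∎

### A.4 Proof of Theorem 4

Define the Thue–Morse words by $u_0=0$, $v_0=1$, $u_{k+1}=u_kv_k$ and $v_{k+1}=v_ku_k$. It is classical that they have the same short subsequences with the same multiplicities [16]. We need a version for curves.

**Lemma 5.** *For $m\ge1$, the staircases of $u_m$ and $v_m$ have the same $m$-profile and are at distance $2^{1-m}$. There are also two curves with the same $m$-profile whose Youden indices differ by $2^{-m}$.*

*Proof.* Take non-commuting variables $X_0,X_1$. By the multinomial formula, the probability of a word $p$ in the $m$-profile of $\Gamma^w$ is $m!/K^m$ times the coefficient of $X_{p_1}\cdots X_{p_m}$ in $e^{X_{w_1}}\cdots e^{X_{w_K}}$. Let $U_k,V_k$ be these series for $u_k,v_k$. Both have constant term 1, and
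$$U_{k+1}-V_{k+1}=(U_k-V_k)(V_k-1)-(V_k-1)(U_k-V_k).$$
By induction, $U_k-V_k$ has no terms of degree at most $k$. So the $m$-profiles agree.

The word $u_m$ consists of $2^{m-1}$ pieces 01 or 10, and $v_m$ has the opposite piece in each place. The staircases therefore enclose $2^{m-1}$ squares of side $2^{1-m}$, with total area $2^{1-m}$.

For the last claim, modify both curves by moving each positive instance to the front independently with probability $1/2$. The new profile is determined by the old one, so the profiles still agree. Each new curve rises to height $1/2$ and then follows its staircase, compressed vertically by a factor of 2.

After $j$ pieces, $\Gamma_1-\Gamma_0$ equals $1/2-j2^{-m}$. Within the next piece it exceeds this value only if that piece is 10, and then by $2^{-m}$. Since $u_m$ starts with 01 and $v_m$ with 10, the Youden indices are $1/2$ and $1/2+2^{-m}$. ∎

*Proof of Theorem 4.* The upper bound is Theorem 1. For the lower bound, take the two staircases of Lemma 5 and $0<\xi<2^{-m}-\alpha$. An estimator with error $\alpha$ separates them at precision $\xi$ by reporting the staircase nearer to its output. Now apply Theorem 2. ∎

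### A.5 Proof of Theorem 5

By Lemma 2, the maximum defining $\alpha_m(\psi)$ is attained and $\psi$ is uniformly continuous.

Let $\alpha<\alpha_m(\psi)$. Theorem 1 and uniform continuity give the upper bound. For the lower bound, take a maximizing pair $\Gamma,\Gamma'$. Choose $\xi$ so that $\psi$ changes by less than $\alpha_m(\psi)-\alpha$ over distance $\xi$. Comparing an estimate with $(\psi(\Gamma)+\psi(\Gamma'))/2$ then separates the pair, and Theorem 2 applies.

Let $\alpha>\alpha_m(\psi)$. By compactness there is an $\eta>0$ such that curves whose profiles are within $\eta$ in TV have $\psi$-values within $2\alpha$.

Each party adds independent uniform noise from $[0,1)$ to its scores and sorts its instances. The resulting class distribution functions $F_0,F_1$ are continuous and trace out $\Gamma=\mathrm{ROC}(P)$. The non-decreasing map $(F_0+F_1)/2$ sends the scores of class $c$ to positions with distribution function $\Gamma_c$. Hence a label word with $k$ ones has $2^m\pi_1^k\pi_0^{m-k}$ times its probability in the $m$-profile.

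The parties send the one-hot vectors of their words with $\mathrm{Lap}(2/\epsilon)$ noise. The law of the word determines $\pi_1$ linearly, and $\pi_0,\pi_1\ge\kappa$. So a number of parties depending only on $m,\kappa,\eta,\epsilon$ suffices to estimate the profile within $\eta/2$ with probability at least $2/3$.

The server outputs the midpoint of the range of $\psi$ over all curves whose profile is within $\eta/2$ of this estimate. That range contains the true value and has length at most $2\alpha$, so the error is at most $\alpha$. ∎
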